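\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oi}{\mathcal{O}_\infty}
\newcommand{\lf}[1]{\overline{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\te}{\tfrac{t}{\eps}}

\title{Proving the signal injection theorem by linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Combes, Jebai, Malrait, Martin and Rouchon on virtual measurements. The setting is a closed loop with data that are regular uniformly in time, started in the region of attraction of an exponentially stable equilibrium. The theorem describes its response to a suitably phased zero-mean signal of small period~$\eps$, with an error of order~$\eps^2$ for all positive times. The proof subtracts the ripple, linearizes along the nominal trajectory and integrates by parts once. It invokes no averaging theorem and no Lyapunov function. An example shows that the order is optimal and explains the assumptions.
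\end{abstract}

\section{Introduction}
A fast oscillation added to the input of a system leaves a ripple on its output, and the amplitude of this ripple carries information about the state. Combes, Jebai, Malrait, Martin and Rouchon made this precise in~\cite[Theorem~1]{CJMMR}, by combining second-order averaging with a continuation to infinite time. In this paper, we obtain their theorem from a more elementary fact: an exponentially stable linear system attenuates a fast zero-mean input by a factor proportional to its period.

To be specific, let the plant be
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\mathbb R^n$ and $u,y\in\mathbb R$, and call $y_v:=L_gh(x)=h'(x)g(x)$ its virtual output. Suppose a feedback built on $y$ and~$y_v$ steers the nominal state~$\lf x$ to an exponentially stable equilibrium, and add to~$u$ a zero-mean periodic signal~$s(t/\eps)$. Let $S$ be the zero-mean primitive of~$s$, with the phase chosen so that $S(0)=0$. For small~$\eps$, and under the regularity conditions of section~\ref{sec:main}, the output is then
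\[
y=h(\lf x)+\eps L_gh(\lf x)S\bigl(\te\bigr)
\]
up to an error of order~$\eps^2$, uniformly for $t\ge0$. The virtual output can therefore be read in the ripple.

Signal injection comes from the sensorless control of electric motors~\cite{JL}. The result of~\cite{CJMMR} has been used for observer design~\cite{Yi}, and extended, again by averaging, to third order~\cite{third} and to pulse-width modulation~\cite{PWM}. The proof in~\cite{PWM} reworks the finite-horizon theory of~\cite{SVM}, and relies on~\cite{CJMMR} for the infinite horizon.

Each of our ingredients has a precedent. The closest in method is the work of Morosi and Pizzocchero~\cite{MP}, who obtain quantitative first-order averaging bounds from the variational equation of the averaged system and a continuation argument. The explicit subtraction of the ripple appears as an approximate inverse transformation in~\cite[eq.~(14)]{PWM}, and a related device is used for linear systems in~\cite{KFM}. The vanishing of the mean at second order was observed in~\cite{CJMMR}. Integration by parts is a standard way to bound oscillating terms, and the persistence of linear stability under integrable perturbations is classical~\cite{Coppel}. Our contribution is to combine these ideas so that a single linear estimate gives both the second-order accuracy and the infinite horizon.

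Section~\ref{sec:main} states and proves the theorem, with one lemma on linear stability proved in the appendix. Section~\ref{sec:compare} lists the steps of the earlier proofs that are no longer needed. Section~\ref{sec:example} tests the statement on a scalar plant.

\section{Signal injection and linearization}\label{sec:main}
We keep the setting of~\cite{CJMMR}. The controller has state $\eta\in\mathbb R^m$, and the nominal closed loop is
\begin{subequations}\label{eq:nominal}
\begin{align}
\dot{\lf x}&=f(\lf x)+g(\lf x)\alpha\bigl(\lf\eta,h(\lf x),L_gh(\lf x),t\bigr)\\
\dot{\lf\eta}&=a\bigl(\lf\eta,h(\lf x),L_gh(\lf x),t\bigr).
\end{align}
\end{subequations}
With injection and imperfect feedback signals, it becomes
\begin{subequations}\label{eq:injected}
\begin{align}
\dot x&=f(x)+g(x)\alpha(\eta,\lf y,\lf{y_v},t)+g(x)s\bigl(\te\bigr)\\
\dot\eta&=a(\eta,\lf y,\lf{y_v},t)\\
\lf y&=h(x)+\eps\kappa\bigl(x,\te\bigr)+\Oi(\eps^2)\label{eq:fy}\\
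\lf{y_v}&=L_gh(x)+\eps\kappa_v\bigl(x,\te\bigr)+\Oi(\eps^2).\label{eq:fyv}
\end{align}
\end{subequations}
Here $s(\sigma)$, $\kappa(x,\sigma)$ and $\kappa_v(x,\sigma)$ are measurable, $1$-periodic and of zero mean in~$\sigma$. The symbol $\Oi(\eps^j)$ stands for a quantity bounded by~$C\eps^j$, with $C$ independent of~$t$, of~$\eps$ and of the initial conditions considered. The remainders in \eqref{eq:fy}--\eqref{eq:fyv} are arbitrary measurable signals obeying such a bound; a state-dependent remainder is simply evaluated along the solution. Differential equations are understood almost everywhere, so that square waves are allowed.

The zero-mean primitive $S$ of~$s$ is continuous, hence vanishes somewhere. As in~\cite{CJMMR}, we shift $s$ so that $S(0)=0$. We write $X:=(x,\eta)$ and $\lf X:=(\lf x,\lf\eta)$, and make the smoothness and stability assumptions of~\cite{CJMMR} explicit as follows.
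\begin{itemize}
\item \emph{Regularity.} The maps $f$, $g$, $h$ and $L_gh$ have locally Lipschitz first derivatives. The maps $\alpha$, $a$ and their first derivatives in $(\eta,y,y_v)$ are bounded and Lipschitz on $Q\times[0,\infty)$ for every compact~$Q$. The signal $s$ is bounded. On compact sets of~$x$, the maps $\kappa$ and $\kappa_v$ are bounded and Lipschitz in~$x$, uniformly in~$\sigma$.
\item \emph{Stability.} System~\eqref{eq:nominal} has an exponentially stable equilibrium~$X_*$: there are $r,M,\lambda>0$ such that
\begin{equation}\label{eq:stable}
\norm{\lf X(t)-X_*}\le Me^{-\lambda(t-\tau)}\norm{\lf X(\tau)-X_*}
\end{equation}
whenever $t\ge\tau\ge0$ and $\norm{\lf X(\tau)-X_*}<r$. Its region of attraction $D$ is the set of values $\lf X(0)$ for which $\lf X(t)\to X_*$.
\end{itemize}

\begin{thm}[{\cite[Theorem~1]{CJMMR}}]\label{thm:main}
Assume regularity, stability and $S(0)=0$, and let $\mathcal K\subset D$ be compact. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$, the solutions of \eqref{eq:nominal} and~\eqref{eq:injected} with $X(0)=\lf X(0)\in\mathcal K$ exist for all $t\ge0$ and satisfy
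\begin{subequations}\label{eq:thm}
\begin{align}
x(t)&=\lf x(t)+\eps g\bigl(\lf x(t)\bigr)S\bigl(\te\bigr)+\Oi(\eps^2)\label{eq:thmx}\\
\eta(t)&=\lf\eta(t)+\Oi(\eps^2)\label{eq:thmeta}\\
y(t)&=h\bigl(\lf x(t)\bigr)+\eps L_gh\bigl(\lf x(t)\bigr)S\bigl(\te\bigr)+\Oi(\eps^2).\label{eq:thmy}
\end{align}
\end{subequations}
\end{thm}

\begin{proof}
Let $F(X,w,t)$ be the vector field of~\eqref{eq:nominal} with an error $w\in\mathbb R^2$ added to the pair $(h,L_gh)$. With $G(X):=(g(x),0)$ and $k:=(\kappa,\kappa_v)$, the two systems read
\[
\dot{\lf X}=F(\lf X,0,t),\qquad \dot X=F(X,w,t)+G(X)s\bigl(\te\bigr),
\]
where $w=\eps k(x,t/\eps)+\Oi(\eps^2)$. Denote by $A$, $B$, $\lf G$ and $J$ the values of $\partial_XF$, $\partial_wF$, $G$ and $G'$ along $(\lf X(t),0,t)$. By lemma~\ref{lem:linear} in the appendix, $\lf X$ is bounded and the transition matrix $\Phi$ of $\dot z=A(t)z$ satisfies
\begin{equation}\label{eq:Phi}
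\norm{\Phi(t,\tau)}\le Ne^{-\lambda(t-\tau)},\qquad t\ge\tau\ge0,
\end{equation}
both uniformly over~$\mathcal K$. By regularity, $\lf X$, $\dot{\lf X}$, $A$, $B$, $\lf G$ and $J$ are then bounded Lipschitz functions of~$t$.

Fix $R$ such that $\norm{\lf G(t)S(\sigma)}\le R-1$ for all $t$, $\sigma$ and all initial conditions in~$\mathcal K$. For $\eps\le1$, let $[0,T)$ be the largest interval on which $X$ exists and $\norm{X-\lf X}<R\eps$. We work on this interval, and no constant below depends on~$T$. When omitted, the argument of $s$ and $S$ is~$t/\eps$.

\emph{Subtracting the ripple.} Set
\[
E:=X-\lf X-\eps G(X)S,
\]
so that $E(0)=0$. Because $G$ is evaluated at $X$ rather than at~$\lf X$, the injected term cancels exactly:
\begin{equation}\label{eq:exact}
\dot E=F(X,w,t)-F(\lf X,0,t)-\eps G'(X)\dot XS.
\end{equation}

\emph{Linearizing.} Both $X-\lf X$ and $w$ are $\Oi(\eps)$. Hence the difference of the two $F$ terms in~\eqref{eq:exact} equals $A(X-\lf X)+Bw+\Oi(\eps^2)$, while
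\begin{align}
X-\lf X&=E+\eps\lf GS+\Oi(\eps^2)\label{eq:diff}\\
w&=\eps k\bigl(\lf x,\te\bigr)+\Oi(\eps^2)\notag\\
G'(X)\dot X&=J\bigl(\dot{\lf X}+\lf Gs\bigr)+\Oi(\eps).\notag
\end{align}
Substitution in~\eqref{eq:exact} gives the linear equation
\begin{equation}\label{eq:linear}
\dot E=AE+\eps p\bigl(t,\te\bigr)+\Oi(\eps^2),
\end{equation}
where
\begin{align*}
p(t,\sigma):={}&Bk(\lf x,\sigma)+\bigl(A\lf G-J\dot{\lf X}\bigr)S(\sigma)\\
&-J\lf G\,s(\sigma)S(\sigma).
\end{align*}
The function $p$ is bounded, and Lipschitz in~$t$ uniformly in~$\sigma$. It is $1$-periodic with zero mean in~$\sigma$, since so are $k$, $S$ and $sS=(S^2/2)'$.

\emph{Integrating by parts.} The primitive $P(t,\sigma):=\int_0^\sigma p(t,\mu)\,d\mu$ is therefore periodic in~$\sigma$. So it too is bounded, and Lipschitz in~$t$ uniformly in~$\sigma$. Thus $q(t):=P(t,t/\eps)$ is bounded, and\footnote{This is the chain rule when $p$ is smooth. In general, the Lipschitz bounds on $P$ and $p$ give $q(t+\delta)-q(t)=\frac1\eps\int_t^{t+\delta}p(\tau,\tau/\eps)\,d\tau+O(\delta)$, uniformly for $0<\delta\le\eps$. So $q$ is Lipschitz, and the formula holds almost everywhere.}
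\[
\eps\dot q=p\bigl(t,\te\bigr)+\Oi(\eps).
\]
By~\eqref{eq:linear}, the function $z:=E-\eps^2q$ satisfies
\[
\dot z=Az+\Oi(\eps^2),\qquad z(0)=0.
\]
Variation of constants and~\eqref{eq:Phi} yield
\[
z(t)=\int_0^t\Phi(t,\tau)\,\Oi(\eps^2)\,d\tau=\Oi(\eps^2).
\]
Hence $E=\Oi(\eps^2)$, and~\eqref{eq:diff} provides a constant $C>0$ such that
\begin{equation}\label{eq:final}
\norm{X-\lf X-\eps\lf GS}\le C\eps^2\quad\text{on }[0,T).
\end{equation}

Take $\eps_0:=\min\bigl(1,\frac1{2C}\bigr)$. For $\eps\le\eps_0$, \eqref{eq:final} gives $\norm{X-\lf X}\le(R-\frac12)\eps$ on~$[0,T)$. If $T$ were finite, the bounded solution $X$ would extend beyond~$T$ with $\norm{X-\lf X}<R\eps$, contrary to the definition of~$T$. So $T=\infty$, and \eqref{eq:final} is \eqref{eq:thmx}--\eqref{eq:thmeta}. A first-order Taylor expansion of $h$ at~$\lf x$ turns \eqref{eq:thmx} into~\eqref{eq:thmy}.
\end{proof}

The same proof covers trajectory tracking, and an arbitrary phase of the injected signal.

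\begin{crl}
Assume regularity, and let $\lf X$ be a bounded solution of~\eqref{eq:nominal} on $[0,\infty)$ satisfying~\eqref{eq:Phi} for some $N,\lambda>0$. Let $S(0)$ be arbitrary, and
\[
X(0)=\lf X(0)+\eps G\bigl(\lf X(0)\bigr)S(0)+\Oi(\eps^2).
\]
Then, for small~$\eps$, \eqref{eq:thm} holds for all $t\ge0$.
\end{crl}
\begin{proof}
The equilibrium was used only to bound $\lf X$ and to obtain~\eqref{eq:Phi}. For small~$\eps$ we still have $\norm{X(0)-\lf X(0)}<R\eps$. Moreover $z(0)=\Oi(\eps^2)$, which adds to $z(t)$ the term $\Phi(t,0)z(0)=\Oi(\eps^2)$.
\end{proof}

\section{Comparing with the averaging proofs}\label{sec:compare}
Once the results they cite are included, the proofs in \cite{CJMMR} and~\cite{PWM} go through the following steps. (The second proof also handles difficulties specific to pulse-width modulation, which we do not treat.)
\begin{enumerate}
\item A near-identity change of coordinates is built and inverted, and the transformed vector field is computed to second order.
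\item The remaining oscillating term, which depends on the unknown solution, is handled by a further transformation or by Besjes' lemma~\cite[Lemma~2.8.2]{SVM}.
\item Two nonlinear systems are compared on a finite horizon.
\item The comparison is restarted on successive time windows. The errors are carried through the change of coordinates and its inverse, and summed by means of a contraction property of the averaged flow~\cite[Lemma~2]{CJMMR}.
\item The argument is adapted to the explicit dependence on the slow time.
\end{enumerate}
Steps 3 and~4 could be replaced by a converse Lyapunov theorem and a perturbation estimate, as is done for first-order averaging in~\cite[chapters 9 and~10]{Khalil}. That route still requires steps 1 and~2.

In section~\ref{sec:main}, steps 1, 3 and~5 disappear. The error $E$ is only a function of time, so there is nothing to invert and no transformed vector field. The estimate is made on the whole interval at once, and time dependence is present from the start. Step~2 reduces to taking a primitive of the known function~$p$, and step~4 to the linear lemma of the appendix. The reason is that the crude bound $\norm{X-\lf X}<R\eps$ already makes every nonlinear remainder~$\Oi(\eps^2)$, which is the accuracy sought.

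\section{A worked example}\label{sec:example}
This section is not used in the proof. It shows that the order in~\eqref{eq:thm} cannot be improved, and that the theorem fails under three looser readings of the informal assumptions of~\cite{CJMMR}.

Take the scalar plant $\dot x=-x+u$, for which $y_v=h'(x)$. Let $\alpha=\kappa=\kappa_v=0$ and $s(\sigma)=\cos2\pi\sigma$, and start from the origin. With $\omega:=2\pi/\eps$ we have $\eps S(t/\eps)=\omega^{-1}\sin\omega t$, and
\begin{align}
x(t)&=\frac{\omega\sin\omega t+\cos\omega t-e^{-t}}{1+\omega^2}\notag\\
&=\eps S\bigl(\te\bigr)+\frac{\eps^2}{4\pi^2}\bigl(\cos\omega t-e^{-t}\bigr)+\Oi(\eps^3).\label{eq:example}
\end{align}
In each case below the nominal solution is $\lf x=\lf\eta=0$. The remainders in \eqref{eq:fy}--\eqref{eq:fyv} are zero except in the last case.

\emph{The order is optimal.} For $h'(x)=x$ and $a=-\eta+y_v$, all the assumptions hold. By~\eqref{eq:example}, the error in~\eqref{eq:thmx} has exact order~$\eps^2$.

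\emph{The virtual output must be regular.} Keep $a=-\eta+y_v$ and take $h'(x)=|x|^{3/2}$. Then $f$, $g$ and $h$ are $\mathcal C^2$, and the origin is exponentially stable because the Jacobian there is~$-I$. However, $\eta(1)\ge e^{-1}\int_0^1|x|^{3/2}dt$, which has exact order~$\eps^{3/2}$. So \eqref{eq:thmeta} fails.

\emph{Some uniformity in time is needed.} Take $h'(x)=x$ and $a=-\eta+y_v\sin t^2$. The data are smooth and the origin is exponentially stable. By~\eqref{eq:example},
\[
\omega\eta(t)=\int_0^te^{\tau-t}\sin\omega\tau\,\sin\tau^2\,d\tau+\Oi(\eps).
\]
The product of sines is $\frac12\cos(\tau^2-\omega\tau)-\frac12\cos(\tau^2+\omega\tau)$, and an integration by parts shows that the second term contributes~$\Oi(\eps)$. Set $t=\omega/2$ and $\mu=t-\tau$, and let $\omega\to\infty$ with $\omega^2/4\in\frac\pi2+2\pi\mathbb N$. Then
\[
\omega\eta(\omega/2)\to\frac12\int_0^\infty e^{-\mu}\sin\mu^2\,d\mu.
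\]
The limit is positive, since in the variable $\mu^2$ it is the integral of a sine against a positive decreasing weight. So $\eta$ reaches the order~$\eps$.

\emph{An attracting continuum of equilibria is not enough.} Families of equilibria are mentioned in passing in~\cite{CJMMR}. When the family is indexed by a set point, theorem~\ref{thm:main} applies to each exponentially stable member. In contrast, take $h'(x)=x$ and $a=y_v$, so that the line $x=0$ consists of equilibria and attracts exponentially. The admissible signal $\lf{y_v}=x+\eps^2$ gives
\[
\eta(t)=\eps^2t+\eps S\bigl(\te\bigr)-x(t)=\eps^2t+\Oi(\eps^2),
\]
and \eqref{eq:thmeta} fails again.

\section*{Appendix: linearization for exponentially stable systems}
Exponential stability of an equilibrium passes to the linearization along every trajectory that it attracts. The argument is classical, see e.g.~\cite{Coppel}, and we include it for completeness. The notation is that of section~\ref{sec:main}.

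\begin{lem}\label{lem:linear}
Assume regularity and stability, and let $\mathcal K\subset D$ be compact. The solutions of~\eqref{eq:nominal} with $\lf X(0)\in\mathcal K$ are uniformly bounded, and satisfy~\eqref{eq:Phi} with a common constant~$N$.
\end{lem}
\begin{proof}
Each of these solutions lies at some time in the open ball of radius~$r$ around~$X_*$. By continuous dependence, the solutions starting nearby lie in the ball at that same time, and are uniformly bounded until then. A finite cover of~$\mathcal K$ and~\eqref{eq:stable} thus give $\norm{\lf X(t)-X_*}\le ce^{-\lambda t}$ with a common~$c$. Set $A_*(t):=\partial_XF(X_*,0,t)$ and $\Delta:=A-A_*$. As $\partial_XF$ is Lipschitz, $\int_0^\infty\norm{\Delta}\,dt\le L$ with a common~$L$.

The transition matrix $\Phi_*(t,\tau)$ of $A_*$ is the derivative at~$X_*$ of the flow of~\eqref{eq:nominal} from time $\tau$ to time~$t$. Letting the initial point tend to $X_*$ in~\eqref{eq:stable} therefore gives $\norm{\Phi_*(t,\tau)}\le Me^{-\lambda(t-\tau)}$. By variation of constants,
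\[
\Phi(t,\tau)=\Phi_*(t,\tau)+\int_\tau^t\Phi_*(t,\mu)\Delta(\mu)\Phi(\mu,\tau)\,d\mu.
\]
So $\rho(t):=e^{\lambda(t-\tau)}\norm{\Phi(t,\tau)}$ satisfies
\[
\rho(t)\le M+M\int_\tau^t\norm{\Delta(\mu)}\rho(\mu)\,d\mu,
\]
and Gronwall's inequality gives $\rho(t)\le Me^{ML}=:N$.
\end{proof}

\begin{thebibliography}{10}
\bibitem{CJMMR}
P.~Combes, A.~K. Jebai, F.~Malrait, P.~Martin, and P.~Rouchon, ``Adding virtual measurements by signal injection,'' in \emph{American Control Conference}, 2016, pp. 999--1005, arXiv:1510.00338.

\bibitem{JL}
P.~Jansen and R.~Lorenz, ``Transducerless position and velocity estimation in induction and salient AC machines,'' \emph{IEEE Trans. Industry Applications}, vol.~31, pp. 240--247, 1995.

\bibitem{Yi}
B.~Yi, R.~Ortega, H.~Siguerdidjane, J.~E. Machado, and W.~Zhang, ``On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems,'' arXiv:1807.10178.

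\bibitem{third}
D.~Surroop, P.~Combes, P.~Martin, and P.~Rouchon, ``Third-order virtual measurements with signal injection,'' in \emph{IEEE Conference on Decision and Control}, 2019, hal-02413822.

\bibitem{PWM}
D.~Surroop, P.~Combes, P.~Martin, and P.~Rouchon, ``Adding virtual measurements by PWM-induced signal injection,'' 2020, arXiv:2004.07656.

\bibitem{SVM}
J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed. Springer, 2007.

\bibitem{MP}
C.~Morosi and L.~Pizzocchero, ``On the average principle for one-frequency systems,'' 2005, arXiv:math-ph/0508067.

\bibitem{KFM}
R.~Katz, E.~Fridman, and F.~Mazenc, ``Constructive method for averaging-based stability via a delay free transformation,'' \emph{Automatica}, vol.~163, 111568, 2024.

\bibitem{Coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath, 1965.

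\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
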